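# Verifying the Run: A Randomized Approach to Enforcing Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimate-verify-release (EVR) paradigm of Wang et al. tests a mechanism before running it. Such a test confirms the $\delta$ that the mechanism already has. We ask what a verifier can do if it inspects the run instead, and show that it can *enforce* differential privacy (DP) in polynomial time. Given a mechanism whose privacy loss can be evaluated, we run it on a subsample. We then test the output with a branching random walk over other subsamples that could have produced it. The release is $(\varepsilon,\delta)$-DP with no privacy assumption on the mechanism. On $N$ records, the test makes $O(N\log(1/\delta))$ privacy loss queries in expectation. If the mechanism is $(1,\delta_0)$-DP and the subsample has expected size $n\ge1$, it rejects with probability at most $12n\delta_0$. The sampling rate $\Theta(\varepsilon/\log(1/\delta))$ is optimal. For these mechanisms, we obtain a computationally efficient amplification of $\delta_0\ll1/n$ to cryptographically small $\delta$.

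## 1 Introduction

Machine learning on sensitive data calls for privacy guarantees that can be proved. For a complicated training procedure, the proof is often the hardest part. Wang, Mahloujifar, Wu, Jia and Mittal [WMW+23] proposed to hand some of this work to a randomized test. Their EVR paradigm simulates the privacy loss random variable (PRV) of a mechanism, and runs the mechanism only if the simulation supports the claimed $(\varepsilon,\delta)$. EVR is now used for training with correlated noise [CGH+24, DG26].

**Motivation: a verifier that never sees the output cannot repair it.** The EVR verifier is independent of the data and of the mechanism's coins. If it accepts with probability $\alpha$, the resulting privacy curve is exactly $\alpha$ times the original one. A cryptographically small $\delta$, which [WMW+23] advocates, must therefore be present from the start. The verifier also needs a dominating pair, which comes from a worst-case analysis done by hand.

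A verifier that sees the output could withhold just the revealing outputs. The obvious test checks that every sampled record suffered a small privacy loss, but this is not enough. Suppose two people hold a secret, each is sampled with probability $q$, and the mechanism prints the secret whenever it sees it. If both are sampled, each has privacy loss zero and the secret is released. If one leaves the dataset, it is never released. Hence $\delta\ge q^2$. Checking all groups of $r$ records only moves the problem to groups of $r+1$, and takes about $n^r$ evaluations. So we ask: *can an efficient test of the realized output make an arbitrary mechanism differentially private, while rarely rejecting a well-behaved one?*

We show that it can, whenever the privacy loss of a run can be evaluated.

**Run-Verify-Release (RVR): privacy without a worst-case analysis.** We move verification to after the run. An estimate of the mechanism's privacy is then needed only to predict how often the verifier rejects. A wrong estimate cannot harm privacy.

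**Two Monte Carlo verifiers.** A simple verifier runs a few independent random walks. It has polynomial cost in the worst case and allows sampling rate $\Theta(\varepsilon/\log^2(1/\delta))$. Our main verifier lets the walks branch and reaches the optimal rate $\Theta(\varepsilon/\log(1/\delta))$. Its tree can be superpolynomially large, but we prove that depth-first search evaluates it at near-linear expected cost, for every mechanism.

**Efficient amplification of $\delta$.** Bun et al. [BGH+23] reduce $\delta$ for statistical tasks with finite output spaces. Their method takes $n$ samples to roughly $n^2\log(1/\delta)/\varepsilon$ and is computationally inefficient. Blanc, Pires and Pitassi [BPP25] note that no efficient analogue is known. We give one for mechanisms with computable densities. It uses $O(n\log(1/\delta)/\varepsilon)$ samples and does not require a finite output space. We also show that, under a standard cryptographic assumption, source code cannot replace privacy loss queries in a verifier.

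## 2 Privacy Loss: a Quantity That Can Be Queried

**Symbols and notations.** A dataset $D$ is a multiset of $N$ records, with copies indexed separately. Adjacent datasets differ by adding or removing one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in F]\le e^\varepsilon\Pr[\mathcal M(D')\in F]+\delta$ for all adjacent $D,D'$ and all events $F$. We fix a threshold $\varepsilon_0\ge0$ and write $\mathsf H(P\|Q)=\int(P-e^{\varepsilon_0}Q)_+$ for the hockey-stick divergence.

**Marks and configurations.** To cover minibatching, we let $\mathcal M$ give each record an independent *mark*, drawn from a distribution $\nu$ with finite support $Z$. Given the multiset $\omega$ of marked records, the output has density $p(y|\omega)$ with respect to a fixed $\sigma$-finite measure. Any mechanism with densities has this form with $|Z|=1$.

A *configuration* $\omega$ of $D$ says which records are present and what their marks are. Under the law $\pi_D$, each record is independently present with probability $q$, with a mark drawn from $\nu$. The subsampled mechanism $\mathcal M_q(D)$ draws $\omega\sim\pi_D$ and then $y\sim p(\cdot|\omega)$. We write $\omega^{-i}$ for $\omega$ with record $i$ absent, and $\omega^{i,z}$ for $\omega$ with record $i$ present and marked $z$. Let
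$$p_i(y|\omega)=\sum_z\nu(z)\,p(y|\omega^{i,z}).$$

**Definition 1 (Privacy loss query).** On input $(y,\omega,i)$ with $p(y|\omega)>0$, a query returns
$$Y_i=\log\frac{p_i(y|\omega)}{p(y|\omega^{-i})}\in[-\infty,\infty].$$
If $Y_i>-\infty$, it also returns a mark $z$ drawn with probability proportional to $\nu(z)p(y|\omega^{i,z})$.

**Definition 2 (Total excess loss).**
$$\Lambda(D)=\mathbb E_{\omega\sim\pi_D}\sum_{i\text{ present in }\omega}\mathsf H\big(p_i(\cdot|\omega)\,\|\,p(\cdot|\omega^{-i})\big).$$

This quantity involves only typical subsamples of the actual dataset, and only one direction of the divergence.

**Example 1: computable densities.** If $|Z|=1$, a query is a single likelihood ratio. If $\mathcal M$ is also $(\varepsilon_0,\delta_0)$-DP, then $\Lambda(D)\le qN\delta_0$.

**Example 2: noisy SGD with arbitrary gradient code.** Let $y_t=g_t(B_t,y_{<t})+\xi_t$ for $t\le k$, where $\xi_t$ has Gaussian density $\varphi$ and $g_t$ is any deterministic function. Each record joins each batch $B_t$ independently with probability $s$, and its mark lists its batches. Then
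$$Y_i=\sum_{t=1}^k\log\left(1-s+s\,\frac{\varphi(y_t-g_t(B_t\cup\{i\},y_{<t}))}{\varphi(y_t-g_t(B_t\setminus\{i\},y_{<t}))}\right),$$
and the returned mark has independent coordinates. A query thus costs $2k$ evaluations of the gradient code. No clipping or additivity over examples is needed. For standard DP-SGD, $\Lambda(D)\le qN\delta_Y(\varepsilon_0)$, where $\delta_Y$ is the curve estimated by the accountant of [WMW+23].

## 3 Run-Verify-Release

An *output verifier* receives $(D,\omega,y)$ and returns True or False. Fix a target $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and a quitting probability $\rho\in(0,1)$. Set
$$\ell=\left\lceil\log_2\frac{9}{\rho\delta}\right\rceil\ge4.$$

**Algorithm 1: Run-Verify-Release.** Repeat the following round.

1. With probability $\rho$, output $\bot$ and stop.
2. **Run:** draw $\omega\sim\pi_D$ and $y\sim p(\cdot|\omega)$.
3. **Verify:** call the verifier on $(D,\omega,y)$.
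4. **Release:** if it returns True, output $y$ and stop.

Rejection now depends on the data, so it must be hidden. Step 1 does this by random stopping, as in private selection [LT19]. Let $R_D(F)$ be the probability that Steps 2–3 produce an accepted $y\in F$.

**Lemma 3.** *If $R_D(F)\le e^{\varepsilon/2}R_{D'}(F)+3\cdot2^{-\ell}$ for all adjacent $D,D'$ and all $F$, then Algorithm 1 is $(\varepsilon,\delta)$-DP.*

The proof is in Appendix B. It remains to build a verifier that meets this condition for every mechanism.

## 4 Monte Carlo Verifiers of a Run

### 4.1 A Walk over Explanations of the Output

Let $a=e^{\varepsilon_0}q/(1-q)$. Given $y$, the *walk* is a continuous-time process on configurations of $D$. Each record has an exponential clock, and each ring costs one query.

- A **present** record $i$ rings at rate $1$. It is removed with probability $\min(1,e^{\varepsilon_0-Y_i})$. Otherwise **the walk dies**.
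- An **absent** record $i$ rings at rate $a$. It is added, with the returned mark, with probability $\min(1,e^{Y_i-\varepsilon_0})$. Otherwise nothing happens.

This is a Metropolis chain for the posterior of $\omega$ given $y$, except that a refused removal is fatal. A surviving walk keeps explaining $y$ while its records are replaced. We never need the chain to mix.

### 4.2 Constructing the Verifiers

**Algorithm 2: Simple verifier.** Choose $q$ so that $a=\varepsilon/(34\ell^2)$.

1. Run $\ell$ independent walks from $\omega$, one after another. Each ends after an independent exponential time of mean $4\ell$.
2. Return False if a walk dies, or if the walks have not all ended after $8\ell(4\ell N+1)$ events (rings and endings) in total. Otherwise return True.

A single troublesome record can kill each walk with probability about $a\ell$, and there are $\ell$ walks. This explains the factor $\ell^2$. Branching replaces the lost walks and removes one factor of $\ell$.

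**Algorithm 3: Branching verifier.** Choose $q$ so that $a=\varepsilon/(34\ell)$.

1. Set $T=\ell/(2a)$ and $b=1/4+X$, where $X$ is exponential with rate $5\ell$.
2. Return True if three independent calls to $\mathrm{Survive}(\omega,T)$ all return True.

$\mathrm{Survive}(\omega,t)$ runs the walk from $\omega$ with an additional *split* clock of rate $b$. It acts on whichever of the following happens first.

- If time $t$ is reached, it returns True.
- If the walk dies, it returns False.
- If the split clock rings at configuration $\omega'$ with time $t'$ left, it calls $\mathrm{Survive}(\omega',t')$. If that call returns True, it returns True. Otherwise it returns the result of a second, independent call to $\mathrm{Survive}(\omega',t')$.

### 4.3 Guaranteeing Privacy

**Theorem 4.** *For every mechanism $\mathcal M$, Algorithm 1 with either verifier is $(\varepsilon,\delta)$-DP.*

The proof is in Appendix B. For the branching verifier, the survival probability $u$ solves a Fisher–KPP equation. The posterior mean of $u^3$ is close to the value of a variational problem, which is why there are three calls. In that problem, adding or removing a record has no more effect than changing $b$ by $a$. The randomness of $b$ hides this change.

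### 4.4 Guaranteeing Utility and Runtime

Let $\mathrm{rej}(D)$ be the probability that Steps 2–3 end in False. Looking at the first round alone shows that Algorithm 1 is within total variation distance $\rho+\mathrm{rej}(D)$ of $\mathcal M_q(D)$. Its expected number of rounds is at most $1/\max(\rho,1-\mathrm{rej}(D))$.

**Theorem 5.** *For every mechanism and every dataset of size $N$, the following bounds hold.*

| Verifier | $1/q$ | $\mathrm{rej}(D)$ at most | Queries per round at most |
|---|---|---|---|
| Simple | $1+34e^{\varepsilon_0}\ell^2/\varepsilon$ | $4\ell^2\Lambda(D)+e^{-\ell}$ | $8\ell(4\ell N+1)$, always |
| Branching | $1+34e^{\varepsilon_0}\ell/\varepsilon$ | $12\Lambda(D)$ | $3\ell(N+1/a)$, in expectation |

The proof is in Appendix C. The full branching tree can have $e^{bT}=\exp(\Theta(\ell^2/\varepsilon))$ leaves. The search enters a second child only when the first has failed, and reversibility shows that this cancels the growth on average.

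## 5 Efficient Amplification and Its Limits

Let $\mathcal A$ be a mechanism on multisets of exactly $n$ records, with computable densities. For a distribution $P$ on records, define
$$\delta_P=\mathbb E_{x_1,\dots,x_{n+1}\sim P}\;\mathsf H\big(\mathcal A(x_1,\dots,x_n)\,\|\,\mathcal A(x_2,\dots,x_{n+1})\big).$$
If $\mathcal A$ is $(\varepsilon_0,\delta_0)$-DP under replacement of a record, then $\delta_P\le\delta_0$ for every $P$.

**Corollary 6.** *There is an $(\varepsilon,\delta)$-DP mechanism with the following property. For every $P$, given*
$$N=O\big((n+\log(1/\rho))\,e^{\varepsilon_0}\ell/\varepsilon\big)$$
*independent records from $P$, its output law is within total variation distance $12n\delta_P+14\rho$ of that of $\mathcal A$ on $n$ independent records from $P$. In expectation it uses at most $1/\rho$ runs of $\mathcal A$ and $O(\ell N/\rho)$ density evaluations. If $\mathcal A$ is $(\varepsilon_0,1/(24n))$-DP under replacement, the factor $1/\rho$ in both costs can be replaced by $2$.*

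For example, the common choice $\delta_0=n^{-1.1}$ can be upgraded to any $\delta$ in polynomial time, with error $12n^{-0.1}+14\rho$. The corollary also turns privacy on typical data, in the spirit of [HRW13], into worst-case DP.

We close with two limits. The first is a standard packing argument. For $\delta\le N^{-2}$ and constant $\rho$, it shows that unlimited computation would improve the branching verifier's sampling rate by at most a constant factor.

**Proposition 7.** *Let $\varepsilon_0=1$ and $qN\ge89$. There is a mechanism with $\Lambda\le1/100$ on all datasets of size at most $N$ such that the following holds. Any $(\varepsilon,\delta)$-DP mechanism within total variation distance $1/4$ of $\mathcal M_q$ on those datasets has $\varepsilon\ge\frac q{89}\log\frac1{2N\delta}$.*

The second shows that the verifier needs more than the ability to run the mechanism.

**Proposition 8.** *Assume decisional Diffie–Hellman (DDH), and let $qN\ge2$ and $\rho\le1/2$. Consider an expected polynomial-time output verifier that receives the mechanism's code in place of privacy loss queries. Suppose it accepts with probability at least $3/4$ on every $(0,0)$-DP mechanism. Then, for large $N$ and some polynomial-size mechanism, Algorithm 1 is not $(\varepsilon,1/(5N))$-DP for any $\varepsilon$.*

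The proofs for this section are in Appendix D.

## 6 Conclusion & Limitations

Once it sees the run, a Monte Carlo verifier can enforce a cryptographically small $\delta$ at polynomial cost and without a dominating pair.

**Limitations.** The results are theoretical, and the constants are large. For ordinary clipped DP-SGD, direct accounting remains preferable. We assume exact arithmetic, and the running time must not be published. We do not know whether the optimal sampling rate is achievable at worst-case polynomial cost. Finally, Proposition 8 concerns verifiers only, so we do not settle the question of [BPP25] for mechanisms whose privacy loss is hard to compute.

## Appendix A: Extended Related Work

**Privacy accounting.** Later versions of EVR [CGH+24, DG26] keep the verifier independent of the data, and plain Monte Carlo verification takes on the order of $1/\delta$ samples. Deterministic accountants such as [SK26] avoid this cost for particular mechanisms. All of these analyze a given dominating pair.

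**Tests before release.** Propose-test-release [DL09] tests the dataset, typically through its distance to instability, which can be hard to compute. The closest precedent for testing an output is plausible deniability [BSG17]. There, a synthetic record is generated from *one* input record, and a noisy test counts the other records that could have generated it. When the output depends on many records, there are exponentially many explanations, and one person can appear in almost all of them. Our walk addresses both problems.

**Privacy wrappers.** The wrappers of [KL23, LRSS25] for untrusted functions make a number of queries exponential in $\log(1/\delta)/\varepsilon$. Steinke and Steinke [SS25] prove a tradeoff between queries and subsample size for real-valued functions. We use the subsample size of sample-and-aggregate [NRS07], where their lower bound permits few queries. Unlike sample-and-aggregate, RVR needs no aggregator and no agreement between independent runs.

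**Techniques.** Starting Markov chains from an exact stationary sample to avoid mixing assumptions goes back to [BC89]. The link between branching processes and the KPP equation is classical [McK75], as is the ground-state identity used for (6). Hiding a record by randomizing a monotone parameter is related to the shifted inverse mechanism [FDY22].

## Appendix B: Proofs for Privacy

### B.1 Proof of Lemma 3

Let $W_D(F)=\rho\,\mathbb 1[\bot\in F]+(1-\rho)R_D(F\setminus\{\bot\})$, and let $w_D\ge\rho$ be its total mass. Summing over rounds, the output law is $P_D=W_D/w_D$. Put $\delta_1=3\cdot2^{-\ell}$. The hypothesis gives $W_D(F)\le e^{\varepsilon/2}W_{D'}(F)+\delta_1$ and $w_{D'}/w_D\le e^{\varepsilon/2}+\delta_1/\rho$. Hence
$$P_D(F)\le e^{\varepsilon/2}\Big(e^{\varepsilon/2}+\frac{\delta_1}\rho\Big)P_{D'}(F)+\frac{\delta_1}\rho\le e^\varepsilon P_{D'}(F)+\frac{3\delta_1}\rho,$$
and $3\delta_1/\rho\le\delta$. ∎

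### B.2 Reversibility of the Walk

Fix $D$ and $y$. Put $\mu(\omega)=\pi_D(\omega)p(y|\omega)$ and $\langle f\rangle=\sum_\omega\mu(\omega)f(\omega)$. Then $m_D=\langle1\rangle$ is the density of $\mathcal M_q(D)$ at $y$, so $\int m_D\,dy=1$. The walk stays in the finite set $\{\mu>0\}$. All functions below are defined on that set, and terms involving other configurations have weight zero.

Suppose $i$ is absent from $\omega$. The flow of the walk from $\omega^{i,z}$ to $\omega$, that is, mass times rate, is
$$c(\omega,i,z)=\mu(\omega^{i,z})\min(1,e^{\varepsilon_0-Y_i}).$$
It vanishes if either endpoint has mass zero. Otherwise $\sum_{z'}\mu(\omega^{i,z'})=ae^{Y_i-\varepsilon_0}\mu(\omega)$, so the opposite flow is
$$\mu(\omega)\cdot a\min(1,e^{Y_i-\varepsilon_0})\cdot\frac{\mu(\omega^{i,z})}{\sum_{z'}\mu(\omega^{i,z'})}=c(\omega,i,z).$$
Thus the moves of each record are reversible for $\mu$, and
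$$c(\omega,i,z)\le\mu(\omega^{i,z}),\qquad\sum_zc(\omega,i,z)\le a\mu(\omega).\tag{1}$$

Let $-L$ be the generator of the walk, including death. It is self-adjoint for $\mu$. With $c=c(\omega,i,z)$, its energy is
$$\mathcal E(v)=\langle v\,Lv\rangle=\sum_{i,z}\ \sum_{\omega:\,i\text{ absent}}\Big[c\,\big(v(\omega^{i,z})-v(\omega)\big)^2+\big(\mu(\omega^{i,z})-c\big)v(\omega^{i,z})^2\Big].\tag{2}$$

For $v=1$, the terms belonging to a pair $(i,\omega)$ sum to $\pi_D(\omega)\frac q{1-q}\big(p_i(y|\omega)-e^{\varepsilon_0}p(y|\omega)\big)_+$. Therefore
$$\int\mathcal E(1)\,dy=\Lambda(D).\tag{3}$$

Below, $D^+$ is $D$ with an additional record $i$, and a superscript $+$ denotes objects for $D^+$. On configurations where $i$ is absent, $\mu^+=(1-q)\mu$, and the other records behave exactly as in $D$. Note that $(1-q)^{-1}\le1+a$.

### B.3 Theorem 4 for the Simple Verifier

First ignore the cap on events. Put $\lambda=1/(4\ell)$, and let $u(\omega)$ be the probability that a walk from $\omega$ survives an exponential time of rate $\lambda$. The density of $R_D$ at $y$ is $A(D)=\langle u^\ell\rangle$.

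For $x\ge0$ and $0\le h\le1/4$, separating the cases $x\ge1/4$ and $x<1/4$ gives
$$(x+h)^\ell\le e^{4h\ell}x^\ell+2^{-\ell}.\tag{4}$$

**Starting with $i$ absent.** The walks for $D$ and $D^+$ can be coupled to agree until $i$ rings. Hence $|u-u^+|\le a/\lambda=4a\ell\le1/4$. Let $B=\sum_{\omega:\,i\text{ absent}}\mu^+(\omega)u^+(\omega)^\ell$, so that $B\le A(D^+)$. By (4),
$$A(D)\le(1+a)e^{16a\ell^2}B+2^{-\ell}m_D,\qquad B\le e^{16a\ell^2}A(D)+2^{-\ell}\mu^+(i\text{ absent}).$$

**Starting with $i$ present.** Run the walk with no time limit until $i$ first rings. Let $K(\omega,\omega')$ be the probability that it is alive then and that this ring moves it to $\omega'$. The time limit would expire before this ring with probability at most $\lambda$. By memorylessness, $u^+\le\lambda+Ku^+$. Since $K$ is substochastic, (4) and Jensen's inequality give
$$(u^+)^\ell\le e\,K\big[(u^+)^\ell\big]+2^{-\ell}.$$

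Before the ring, the other clocks generate a substochastic semigroup $P_t$ on $\{i\text{ present}\}$. It is reversible, so $(\mu^+P_t)(\omega)=\mu^+(\omega)(P_t1)(\omega)\le\mu^+(\omega)$. The ring time is independent of these clocks. By (1),
$$\sum_{\omega:\,i\text{ present}}\mu^+(\omega)K(\omega,\omega')\le\sum_zc^+(\omega',i,z)\le a\mu^+(\omega').$$
Configurations with $i$ present thus contribute at most $eaB+2^{-\ell}\mu^+(i\text{ present})$ to $A(D^+)$. As $1+ea\le2$,
$$A(D^+)\le(1+ea)e^{16a\ell^2}A(D)+2\cdot2^{-\ell}m_{D^+}.$$

In both directions the multiplicative factor is at most $e^{17a\ell^2}=e^{\varepsilon/2}$. The additive term integrates to at most $2\cdot2^{-\ell}$.

**The cap.** Given the past, each event is an ending with probability at least $\lambda/(N+\lambda)=1/(4\ell N+1)$. A binomial variable of mean $8\ell$ is below $\ell$ with probability at most $e^{-\ell}$, by Chernoff's bound. So the cap lowers each $R_D(F)$ by at most $e^{-\ell}$. Since $e^{\varepsilon/2}e^{-\ell}\le2^{-\ell}$, Lemma 3 applies. ∎

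### B.4 Theorem 4 for the Branching Verifier

Fix $b>0$, and let $u_t(\omega)$ be the probability that $\mathrm{Survive}(\omega,t)$ returns True. Conditioning on the first event gives
$$\partial_tu_t=-Lu_t+bu_t(1-u_t),\qquad u_0=1.\tag{5}$$
Skipping a second child does not change the returned value. So $u_t$ is the probability that the full branching process is alive at time $t$. It is therefore positive and nonincreasing in $t$, and (5) gives $Lu_t\ge bu_t(1-u_t)$.

For any positive $u$ and real $v$, expanding (2) gives the ground-state identity
$$\mathcal E(v)-\Big\langle\frac{Lu}u\,v^2\Big\rangle=\sum_{i,z}\ \sum_{\omega:\,i\text{ absent}}c\,u(\omega)u(\omega^{i,z})\Big(\frac{v(\omega)}{u(\omega)}-\frac{v(\omega^{i,z})}{u(\omega^{i,z})}\Big)^2\ge0.$$
Taking $u=u_t$, we obtain
$$\mathcal E(v)\ge b\,\langle(1-u_t)v^2\rangle\qquad\text{for all }v\text{ and all }t\ge0.\tag{6}$$

Given $b$, the density of an accepted output is $A_b(D)=\langle u_T^3\rangle$. We compare it with
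$$\Phi_b(D)=\sup_{v\ge0}\Big\{3\big(b\langle v^2\rangle-\mathcal E(v)\big)-2\langle v^3\rangle\Big\}\ge0.$$

**Lemma 9.** $\ \Phi_b(D)\le b^3A_b(D)\le\Phi_{b+a}(D)+b^3e^{-\ell}m_D$.

*Proof.* By (6), the objective at $v\ge0$ is at most $\langle3bu_Tv^2-2v^3\rangle$. Since $3xv^2\le x^3+2v^3$ for $x,v\ge0$, this is at most $b^3\langle u_T^3\rangle$. This proves the first inequality.

For the second, let $f(t)=\langle u_t^2\rangle$. If $f'\le-2af$ throughout $[0,T]$, then $A_b(D)\le f(T)\le e^{-2aT}m_D=e^{-\ell}m_D$. Otherwise $f'(t)>-2af(t)$ at some $t\le T$. By (5), this says
$$(b+a)\langle u_t^2\rangle-\mathcal E(u_t)>b\langle u_t^3\rangle.$$
Taking $v=bu_t$ gives $\Phi_{b+a}(D)\ge b^3\langle u_t^3\rangle\ge b^3\langle u_T^3\rangle$. ∎

**Lemma 10.** *For $0<b\le1/2$,*
$$(1-q)\Phi_b(D)\le\Phi_{b+a}(D^+)\qquad\text{and}\qquad\Phi_b(D^+)\le(1-q)\Phi_{b+a}(D).$$

*Proof.* Given $v\ge0$ for $D$, extend it by zero where $i$ is present. Its moments are multiplied by $1-q$. By (1) and (2), its energy is at most $(1-q)(\mathcal E(v)+a\langle v^2\rangle)$. This gives the first inequality.

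Now take $v\ge0$ for $D^+$, and let $v_0$ be its restriction to configurations where $i$ is absent. From $\mathcal E^+(v)$, discard the nonnegative terms that belong to other records at configurations where $i$ is present. Writing $x=v(\omega)$, $x_z=v(\omega^{i,z})$ and $c=c^+(\omega,i,z)$, we get
$$b\langle v^2\rangle^+-\mathcal E^+(v)\le(1-q)\big(b\langle v_0^2\rangle-\mathcal E(v_0)\big)+\sum_{\omega:\,i\text{ absent}}\sum_z\Big[(b-1)\mu^+(\omega^{i,z})x_z^2+2cxx_z-cx^2\Big].$$
Since $b\le1/2$ and $\mu^+(\omega^{i,z})\ge c$, each bracket is at most
$$c\Big(-\tfrac12x_z^2+2xx_z-x^2\Big)=c\Big(x^2-\tfrac12(x_z-2x)^2\Big)\le cx^2.$$
By (1), the brackets sum to at most $(1-q)a\langle v_0^2\rangle$. Finally, $\langle v^3\rangle^+\ge(1-q)\langle v_0^3\rangle$. This gives the second inequality. ∎

Let $D,D'$ be adjacent in either order, and let $1/4\le b\le1/2-a$. Apply Lemma 9, then Lemma 10 at $b+a$, then Lemma 9 at $b+2a$:
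$$A_b(D)\le(1+a)\Big(\frac{b+2a}b\Big)^3A_{b+2a}(D')+e^{-\ell}m_D\le e^{25a}A_{b+2a}(D')+e^{-\ell}m_D.$$

The density of the split rate at $b$ is $e^{10a\ell}$ times its density at $b+2a$. Also $A_b(D)\le m_D$ always, and $\Pr[b>1/2-a]=e^{-5\ell(1/4-a)}\le e^{-\ell}$ because $a\le1/20$. Averaging over $b$ and integrating over $y\in F$ gives
$$R_D(F)\le e^{a(25+10\ell)}R_{D'}(F)+2e^{-\ell}.$$
Since $\ell\ge4$, we have $a(25+10\ell)\le17a\ell=\varepsilon/2$. Lemma 3 completes the proof. ∎

## Appendix C: Proofs for Utility and Runtime

We prove Theorem 5. The values of $1/q$ follow from $1/q=1+e^{\varepsilon_0}/a$.

**Simple verifier.** The query bound is the cap. Conditioning on the first event gives $\lambda(1-u)=Lu$. The function $L1$ is the death rate, so it is nonnegative and
$$\lambda\langle1-u\rangle=\langle u\,L1\rangle\le\mathcal E(1).$$
Thus $\langle1-u^\ell\rangle\le\ell\langle1-u\rangle\le4\ell^2\mathcal E(1)$. Integrate using (3), and add $e^{-\ell}$ for the cap.

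**Branching verifier: rejection.** Use the constant function $v=b$ in $\Phi_b$. By Lemma 9 and $b\ge1/4$,
$$A_b(D)\ge m_D-\frac3b\,\mathcal E(1)\ge m_D-12\,\mathcal E(1).$$
By (3), $\mathrm{rej}(D)\le12\Lambda(D)$.

**Branching verifier: queries.** Fix $y$ and $b$. Let $C_t(\omega)$ be the expected number of queries made by $\mathrm{Survive}(\omega,t)$. It is finite, since the full tree has at most $e^{bt}$ particles at time $t$ in expectation. Queries occur at rate $r(\omega)=|\omega|+a(N-|\omega|)$, where $|\omega|$ counts present records.

At a split, the first call is always made. The second is made with probability $1-u_t(\omega)$ and uses fresh randomness. Hence
$$\partial_tC_t=r-LC_t+b(1-u_t)C_t,\qquad C_0=0.$$
Multiply by $C_t$ and apply (6) with $v=C_t$:
$$\frac12\frac d{dt}\langle C_t^2\rangle\le\langle rC_t\rangle\le\langle r^2\rangle^{1/2}\langle C_t^2\rangle^{1/2}.$$
It follows that $\langle C_T^2\rangle\le T^2\langle r^2\rangle$. Integrate over $y$ and apply Cauchy–Schwarz. Using $q\le a$, one call has expected cost at most
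$$T\big(\mathbb E_{\pi_D}r^2\big)^{1/2}\le T\Big(\sqrt{q^2N^2+qN}+aN\Big)\le T\Big(2aN+\frac12\Big).$$
With $T=\ell/(2a)$, three calls cost at most $3\ell(N+1/a)$. The same argument with $b$ in place of $r$ bounds the expected number of splits per call by $bT$. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Corollary 6

Attach an independent uniform label in $[0,1]$ to every record. Let $\mathcal M$ run $\mathcal A$ on the $n$ present records with the smallest labels, padding with a fixed record if necessary. Apply Algorithm 1 with the branching verifier to the labeled dataset. Privacy follows from Theorem 4, by giving common records of adjacent datasets the same labels and averaging.

Take $N=\lceil\max\{2n,\,8\log(n/\rho)\}/q\rceil$. Chernoff's bound gives $\Pr[|\omega|\le n]\le e^{-qN/8}\le\rho/n$.

Only the selected records contribute to $\Lambda$. Given $|\omega|>n$, the selected records and the next one in label order are independent draws from $P$. Each of the $n$ terms then has mean $\delta_P$. Given $|\omega|\le n$, the sum is at most $n$. Hence $\mathbb E\Lambda\le n\delta_P+\rho$, and the total variation distance is at most
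$$\rho+12(n\delta_P+\rho)+\rho/n\le12n\delta_P+14\rho.$$

Since $N\ge1/a$, each round makes at most $6\ell N$ queries in expectation, and each query is two density evaluations. The expected number of rounds is at most $1/\rho$. If $\mathcal A$ is $(\varepsilon_0,1/(24n))$-DP under replacement, then $\Lambda\le1/24$ on every dataset, and it is at most $2$. ∎

### D.2 Proof of Proposition 7

Let $R=\lceil88/q\rceil\le89/q$ and $J=\lfloor N/R\rfloor\ge qN/178$. A record is a pair $(j,w)$, with type $j\in[J]$ and secret $w\in\mathbb N$.

The mechanism picks a uniform type $j$. Among the records of that type, let $g$ be the count of the most frequent secret $w$ minus the count of all other secrets. If $g\ge1$ and $g+\mathrm{Lap}(1)>11$, it outputs $(j,w)$. Otherwise it outputs a null symbol.

One record affects one type and changes its $g$ by $1$. If both values of $g$ are positive, the winning secret is the same and the Laplace noise gives a ratio of at most $e$. If the values are $0$ and $1$, the output laws for that type are at total variation distance $e^{-10}/2$. If neither is positive, they are equal. So the mechanism is $(1,e^{-10}/(2J))$-DP, and $\Lambda\le89e^{-10}<1/100$.

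Draw $w_1,\dots,w_J$ independently and uniformly from $[W]$, and let $D$ contain $R$ copies of each $(j,w_j)$. A given type has at least $44$ sampled copies with probability at least $1-e^{-11}$. So $\mathcal M_q(D)$ outputs some $(j,w_j)$ with probability at least $3/4$, and the approximating mechanism does so with probability at least $1/2$.

If type $j$ is deleted from $D$, the approximating mechanism outputs $(j,w_j)$ with probability at most $1/W$, on average over $w_j$. Group privacy, summed over $j$, gives
$$\frac12\le e^{R\varepsilon}\Big(\frac JW+JR\delta\Big).$$
Let $W\to\infty$ and use $JR\le N$. ∎

### D.3 Proof of Proposition 8

We use the lossy encryption underlying [NP01]. Let $g,h$ be generators of a prime-order DDH group with security parameter $N$. The code contains a key $(g,h,g^x,h^{x'})$. For each $i\in[N]$, the mechanism draws fresh uniform exponents $r,s$ and outputs
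$$\big(g^rh^s,\ (g^x)^r(h^{x'})^s\,g^{\mathbb 1[i\text{ present}]}\big).$$
If $x\ne x'$, every pair is uniform, so the mechanism is $(0,0)$-DP. If $x=x'$, the output determines which records are present.

Let $D=[N]$, and cut off the verifier at $100$ times its expected time bound. For $x\ne x'$, it accepts a nonempty configuration within the cutoff with probability at least $3/4-e^{-2}-1/100>0.6$. This experiment can be simulated efficiently from the key. By DDH, for large $N$ it succeeds with probability at least $1/2$ for some key with $x=x'$.

Fix that key. For some $i$, Algorithm 1 releases an output showing that $i$ is present with probability at least $(1-\rho)/(2N)\ge1/(4N)$. On $D\setminus\{i\}$, this event has probability zero. ∎
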